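\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\m{\mathsf m}
\def\N{\mathcal N}
\def\Ob{\mathcal O}
\def\U{\mathcal U}
\def\BB{\mathbb B}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Double-logarithmic instability for an immersed obstacle]
{Double-logarithmic instability in the reconstruction of a Lipschitz obstacle from a velocity measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately an obstacle in a planar Stokes--Brinkman flow is determined by one measurement of the velocity. For star-shaped Lipschitz obstacles, a measurement with error $\eps$ on any disc away from the obstacle determines the shape up to $(\log|\log\eps|)^{-c}$. Our main result is that, for Stokes flow, this rate is optimal up to the exponent, however small the Lipschitz constant. We construct pairs of obstacles at distance $d$ whose flows, driven by the same traction, differ by at most $\exp(-\exp(d^{-c}))$ away from the obstacles. If the velocity is measured in the whole domain, the optimal rate is a power of $1/|\log\eps|$, so H\"older stability fails even then. The construction places a thin channel in a stagnant zone and returns its flux through a microscopic corrugation of the wall.
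\end{abstract}

\maketitle
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The subject of this paper is the recovery of an obstacle immersed in a slow planar flow from a single measurement of the velocity. The flow obeys the Stokes--Brinkman equations with inverse permeability $\alpha\ge0$, which are the Stokes equations when $\alpha=0$. Hrizi, Malek and Hassine \cite{HMH} proposed a non-iterative algorithm that reconstructs a Lipschitz obstacle from the velocity in the whole domain, and tested it on noisy data. They left open the identifiability of the obstacle and the case of a partial interior observation. We ask what accuracy any method can reach in these two settings.

For the Stokes equations, uniqueness from boundary data is due to Alvarez \emph{et al.} \cite{ACFKO}. Ballerini \cite{Ba} proved a stability estimate of log-log type for $C^{2,\beta}$ obstacles, and the same rate appears in elasticity \cite{MR,RSS}. For scalar equations one logarithm suffices \cite{ABRV}. In the plane this remains true for Lipschitz cavities that are graphs in common directions \cite{AR}. The second logarithm for systems is usually attributed to a missing tool, a doubling inequality at the boundary \cite{Ba}. It was indeed removed for smooth rigid inclusions in plates once an inequality of this kind became available \cite{ARV,MRV}.

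In the opposite direction, the method of Mandache \cite{Ma}, developed in \cite{DCR,KRS}, shows that one logarithm is unavoidable in elliptic inverse problems. To our knowledge, no inverse obstacle problem was known to require two.

To describe our result, let $\mathfrak S(\eps,V)$ be the largest distance between two admissible obstacles whose velocities differ by at most $\eps$ in $L^2(V)$. The admissible obstacles are star-shaped and uniformly Lipschitz. The flows have bounded energy and are bounded from below on an observation disc $\Ob$ that lies away from the obstacles. For Stokes flow in a disc $\Omega$ and small $\eps$, we prove
\begin{gather*}
(\log|\log\eps|)^{-C}\le \mathfrak S(\eps,\Ob)\le(\log|\log\eps|)^{-c},\\
|\log\eps|^{-C}\le \mathfrak S(\eps,\Omega)\le|\log\eps|^{-c}.
\end{gather*}
The upper bounds hold for every $\alpha\ge0$, give identifiability in this class, and follow the known scheme of \cite{ABRV,Ba}. The lower bounds are the main contribution. They show that, for Lipschitz obstacles, the second logarithm belongs to the problem and cannot be removed by a better proof.

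The instability comes from incompressibility. The stream function is constant on a no-slip wall, but the velocity does not reveal the constant. We build one flow with two walls at different levels of the stream function. Along a short arc they bound a channel of width $d$ that carries a Poiseuille flow. The channel lies in a zone where the fluid is almost at rest, so its flux is exponentially small in a power of $1/d$. Elsewhere the two walls almost coincide, and the difference of levels is absorbed by corrugations of exponentially small wavelength. The disturbance caused by these corrugations is doubly exponentially small at a distance.

Several classical ideas enter the proof. We use the complex representation of plane biharmonic functions \cite{Mu}. Lemma \ref{lem:corr} is a slowly modulated form of the flows over wavy walls in \cite{Ri,Ho}. The stagnant zone is inspired by Moffatt's eddies \cite{Mo} and by the gradual increase of frequency in counterexamples to unique continuation \cite{Pl}. We invert an underdetermined operator algebraically, as in Gromov \cite{Gr}, and obtain exponentially small errors by iterating on shrinking strips, as in Neishtadt \cite{Ne}.

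Section \ref{sec:setting} fixes the notation and states the problem. Section \ref{sec:prelim} contains the stability estimate. The unstable pairs are constructed in Section \ref{sec:main}. Section \ref{sec:cons} derives the optimal rates, and Section \ref{sec:concl} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The problem setting}\label{sec:setting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation}
We identify $\mathbb R^2$ with $\mathbb C$. The disc with centre $x$ and radius $s$ is $D(x,s)$, and $B_s=D(0,s)$. We write $\nabla^\perp=(-\partial_2,\partial_1)$. In Section \ref{sec:main}, $\theta=x+iy$ is a complex variable, $\zeta=e^{i\theta}$, and ``periodic'' means $2\pi$-periodic in $x$. For holomorphic $u$ we put $u^*(\theta)=\overline{u(\bar\theta)}$. For $x\in\mathbb C$ we put
$$
\BB(x,s)=\{(x',y')\in\mathbb C^2:\ |x'-x|+|y'|<s\}.
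$$

\subsection{The studied problem}
Let $\Omega=B_2$, $\alpha\ge0$ and $L>0$. The class $\U_L$ consists of the obstacles
$$
\omega=\{se^{i\vartheta}:\ 0\le s<\beta_\omega(\vartheta)\},\qquad
\tfrac34\le\beta_\omega\le\tfrac54,\qquad \operatorname{Lip}\beta_\omega\le L .
$$
It is closed under finite unions. The distance $d(\omega_1,\omega_2)=\max|\beta_{\omega_1}-\beta_{\omega_2}|$ is equivalent on $\U_L$ to the Hausdorff distance.

For a traction $g\in H^{-1/2}(\partial\Omega)$, the velocity $\psi$ and the pressure $p$ solve
\begin{equation}\label{eq:SB}
\left\{
\begin{aligned}
-\Delta\psi+\alpha\psi+\nabla p&=0&&\text{in }\Omega\setminus\overline\omega,\\
\dv\psi&=0&&\text{in }\Omega\setminus\overline\omega,\\
\sigma(\psi,p)\mathbf n&=g&&\text{on }\partial\Omega,\\
\psi&=0&&\text{on }\partial\omega,
\end{aligned}\right.
\end{equation}
where $\sigma(\psi,p)=\nabla\psi+{}^t\nabla\psi-p\,\mathrm I$. We extend $\psi$ by zero in $\omega$.

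Fix a disc $\Ob\Subset\Omega\setminus\overline{B_{3/2}}$ and a number $M\ge1$. The pair $(\omega,g)$ is \emph{admissible} if $\omega\in\U_L$ and
\begin{equation}\label{eq:adm}
\|\psi\|_{H^1(\Omega)}\le M,\qquad \|\psi\|_{L^2(\Ob)}\ge 1/M .
\end{equation}
This plays the role of the usual bound on the frequency of the data. For $V=\Ob$ or $V=\Omega$, the modulus of stability is
$$
\mathfrak S(\eps,V)=\sup\big\{d(\omega_1,\omega_2):\ (\omega_1,g),(\omega_2,g)\text{ admissible},\ \|\psi_1-\psi_2\|_{L^2(V)}\le\eps\big\}.
$$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Here we prove the upper bounds. Constants depend only on $\alpha,L,M$ and $\Ob$. We first record three standard facts.

\begin{lemma}\label{lem:std}
Let $\omega\in\U_L$ and $\Omega_\omega=\Omega\setminus\overline\omega$.

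\textup{(a)} Problem \eqref{eq:SB} has a unique solution. If $(u,\pi)\in H^1(\Omega_\omega)\times L^2(\Omega_\omega)$ and $\dv\sigma(u,\pi)\in L^2(\Omega_\omega)$, then
\begin{align*}
\|u\|_{H^1}\le C\big(&\|\dv\sigma(u,\pi)-\alpha u\|_{L^2}+\|\dv u\|_{L^2}\\
&+\|u\|_{H^{1/2}(\partial\omega)}+\|\sigma(u,\pi)\mathbf n\|_{H^{-1/2}(\partial\Omega)}\big).
\end{align*}

\textup{(b)} The solution of \eqref{eq:SB} satisfies $\|\nabla\psi\|_{L^{2+c}(B_{3/2})}\le C\|\psi\|_{H^1(\Omega)}$.

\textup{(c)} There is $b>0$ with the following property. Let $u$ solve the first two equations of \eqref{eq:SB} with $\|u\|_{L^2(\Omega_\omega)}\le2M$, and let $D(x,\ell)\subset\Omega_\omega$. Then
$$
\|u\|_{L^2(D(x,c\ell))}\le C\|u\|_{L^2(\Ob)}^{\,c\ell^b},\qquad
\|u\|_{L^2(\Ob)}\le C\|u\|_{L^2(D(x,c\ell))}^{\,c\ell^b}.
$$
\end{lemma}

Part (a) follows from trace lifting, Bogovski\u\i's operator \cite{Ga} and Korn's inequality, whose constants are uniform on $\U_L$. Part (b) is Meyers' estimate, obtained from Caccioppoli's inequality and Gehring's lemma \cite{GM}. In (c), the components of $u$ solve $\Delta(\Delta-\alpha)u=0$. One iterates the three-sphere inequality \cite{LNW} along a chain of at most $C\log(2/\ell)$ discs joining $x$ to $\Ob$, as in \cite[Section 4]{Ba}.

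\begin{theorem}\label{thm:upper}
Let $\alpha\ge0$, let $(\omega_1,g)$ and $(\omega_2,g)$ be admissible, and let $0<\eps<1/2$.

\textup{(i)} If $\|\psi_1-\psi_2\|_{L^2(\Ob)}\le\eps$, then $\|\psi_1-\psi_2\|_{L^2(\Omega)}\le C|\log\eps|^{-c}$.

\textup{(ii)} If $\|\psi_1-\psi_2\|_{L^2(\Omega)}\le\eps$, then $d(\omega_1,\omega_2)\le C|\log\eps|^{-c}$.

\noindent In particular, the velocity on $\Ob$ determines the obstacle.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small.

(i) Put $w=\psi_1-\psi_2$, $\omega_3=\omega_1\cup\omega_2$ and $\Omega_3=\Omega\setminus\overline{\omega_3}$. We use Lemma \ref{lem:std}(c) at distance at least $\ell$ from $\partial\Omega_3$, and the embedding $H^1\subset L^4$ elsewhere. This gives $\|w\|_{L^2(\Omega_3)}\le C\ell^{-1}\eps^{c\ell^b}+C\ell^{1/4}$. With $\ell=|\log\eps|^{-1/(2b)}$ we get
$$
\|w\|_{L^2(\Omega_3)}\le\eps_1:=C|\log\eps|^{-1/(8b)}.
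$$
Write $\psi_j=\nabla^\perp\phi_j$ with $\phi_j=0$ on $\omega_j$. By Morrey's inequality and interpolation, the oscillation of $\phi_1-\phi_2$ on $\Omega_3$ is at most $C\|w\|_{L^3(\Omega_3)}\le C\eps_1^{1/3}$.

We now bound $\psi_1$ on $\omega_3$. We may assume $\omega_2\not\subset\omega_1$. Choose $x_0\in\partial\omega_2\cap\partial\omega_3$, lying also on $\partial\omega_1$ if the two boundaries meet, and put $q=\phi_1(x_0)$. Then $|\phi_1-q-\phi_2|\le C\eps_1^{1/3}$ in $\Omega_3$, and either $q=0$ or $\omega_3=\omega_2$.

Consider the collar $\Sigma_\ell=\{\beta_{\omega_3}<s<\beta_{\omega_3}+\ell\}$. At the inner end of almost every radial segment of $\Sigma_\ell$, one of $\phi_1-q$ and $\phi_2$ vanishes together with its gradient. Poincar\'e's inequality on these segments and Lemma \ref{lem:std}(b) give
$$
\ell^{-2}\|\phi_1-q\|_{L^2(\Sigma_\ell)}+\ell^{-1}\|\psi_1\|_{L^2(\Sigma_\ell)}+\|\nabla\psi_1\|_{L^2(\Sigma_\ell)}
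\le C\ell^{c}+C\ell^{-2}\eps_1^{1/3}.
$$
Let $\chi$ equal $1$ on $\omega_3$ and $0$ beyond $\Sigma_\ell$, with $|\nabla^j\chi|\le C\ell^{-j}$. Testing the equation for $\psi_1$ with $\nabla^\perp(\chi(\phi_1-q))$ gives the same bound for $\|\nabla\psi_1\|_{L^2(\omega_3)}$, hence for $\|\psi_1\|_{L^2(\omega_3)}$. We take $\ell=\eps_1^{1/12}$ and treat $\psi_2$ in the same way.

(ii) Let $d=d(\omega_1,\omega_2)>0$. One of the two differences, say $\omega_2\setminus\overline{\omega_1}$, contains a disc of radius $cd$, and $w=\psi_1$ there. Lemma \ref{lem:std}(c) gives $1/M\le C\eps^{cd^b}$, which is the claim.
\end{proof}

\begin{remark}
The outer boundary condition was not used. The theorem therefore applies in any domain containing $B_2$, in particular with the mixed conditions of \cite{HMH}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Instability analysis}\label{sec:main}
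%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section $\alpha=0$. Four lemmas prepare the main result, Theorem \ref{thm:main}.

\subsection{Corrugated walls}
A \emph{chart} is a periodic holomorphic function $Z(\theta)$ with $Z'\neq0$. Our charts will be close to $e^{-i\theta}$, so that $y>0$ corresponds to the fluid. A \emph{flow} in the chart $Z$ is a function
$$
\phi=\re(\bar ZF+G),\qquad F,\ G\text{ holomorphic}.
$$
We always write $f=F'/Z'$, $v=\re f$ and $J=|Z'|^2$. Then
\begin{equation}\label{eq:flow}
\phi_x-i\phi_y=\bar ZF'+\bar FZ'+G',\qquad \Delta\phi=4Jv,\qquad \Delta v=0 .
\end{equation}
The velocity $\nabla^\perp(\phi\circ Z^{-1})$ and the pressure $4\im f\circ Z^{-1}$ solve the Stokes equations. The flow is \emph{periodic} if $F$, $G'$ and $\phi$ are periodic. If $Z,F,G$ are holomorphic in $D(x,s)$ with $x$ real, then $\phi,v,J$ extend holomorphically to $\BB(x,s)$: one replaces $\overline{u(\theta)}$ by $u^*(x-iy)$.

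A \emph{wall} is a triple $(\eta,\mu,k)$ of periodic real-analytic functions of $x$ with $\mu>0$. It describes the curve $y=\eta(x)$ carrying a corrugation of amplitude $\sqrt\mu$ and frequency $k$. Its \emph{residuals} for the flow $\phi$ at the \emph{level} $q\in\mathbb R$ are
\begin{equation}\label{eq:res}
E_1=\phi-\mu v-q,\qquad
E_2=\phi_y+\mu v_y-\eta'(\phi_x+\mu v_x)+2\mu kv,
\end{equation}
evaluated at $(x,\eta(x))$. The first lemma shows that if the residuals vanish, a boundary layer turns $\phi$ into an exact no-slip flow over the corrugated curve.

\begin{lemma}\label{lem:corr}
Let $\phi$ be a periodic flow and $(\eta,\mu,k)$ a wall such that the mean of $k$ is an integer. Denote by a subscript $\gamma$ the composition with $\gamma(\theta)=\theta+i\eta(\theta)$. Put
\begin{gather*}
A=\sqrt\mu\,\exp\Big(i\int_0^\theta k\Big),\qquad B=-Af_\gamma^*,\\
\hat Z=Z_\gamma+A,\qquad \hat F=F_\gamma+B,\qquad \hat G'=(G_\gamma)'-Z_\gamma^*B'-F_\gamma^*A'.
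\end{gather*}
These functions are periodic, and $\hat\phi=\re(\bar{\hat Z}\hat F+\hat G)$ satisfies
$$
\hat\phi_x-i\hat\phi_y=E_1'-iE_2\qquad\text{on }y=0 .
$$
\end{lemma}

\begin{proof}
On the real axis $\bar A(F_\gamma)'+\bar B(Z_\gamma)'=0$. Expanding \eqref{eq:flow} therefore gives
$$
\hat\phi_x-i\hat\phi_y=(\phi_x-i\phi_y)_\gamma\,\gamma'+\bar AB'+\bar BA' .
$$
The first term equals $(\phi_\gamma)'-i(\phi_y-\eta'\phi_x)$. Moreover $\bar AA'=\frac12\mu'+i\mu k$ and $(\overline{f_\gamma})'=(v_\gamma)'+i(v_y-\eta'v_x)$. Hence
\begin{align*}
\bar AB'+\bar BA'&=-2v_\gamma\bar AA'-\mu(\overline{f_\gamma})'\\
&=-(\mu v_\gamma)'-i\mu\,(2kv+v_y-\eta'v_x).\qedhere
\end{align*}
\end{proof}

The equations $E_1=E_2=0$ have three unknowns. This allows an approximate solution to be corrected without changing the flow.

\begin{lemma}\label{lem:wall}
There is an absolute constant $P$ with the following property. Let $\Lambda\ge2$, let $K\ge\Lambda^P$ be an integer, and put $\mu_0=K^{-4}$. Let $\phi$ be a periodic flow, $q\in\mathbb R$, and $\m$ a positive periodic function. Assume that for all real $x$:
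\begin{enumerate}
\item[(H1)] $|\phi-q|+|v|\le\Lambda\m(x)$ and $|J|\le\Lambda$ in $\BB(x,1/\Lambda)$, and $J(x,0)\ge\frac12$;
\item[(H2)] $|v|+|v_y|\ge\m(x)/\Lambda$ at $(x,0)$, and $|v(\pi,0)|\ge\m(\pi)/\Lambda$;
\item[(H3)] the residuals of $(0,\mu_0,K)$ at level $q$ are at most $K^{-P}\m(x)$ in $D(x,1/\Lambda)$.
\end{enumerate}
Then there is a wall $(\eta,\mu,k)$, holomorphic in the strip $|\im\theta|<\Lambda^{-P}$, such that
$$
|\eta|+|\mu-\mu_0|+|k-K|\le K^{-10}
$$
in this strip, $k$ has mean $K$, and the residuals at level $q$ are at most $2^{-K}\m(x)$ in each $D(x,\Lambda^{-P})$.
\end{lemma}

\begin{proof}
In this proof $C$ is absolute and independent of $P$. Write $v,w,J$ for $v(x,0)$, $v_y(x,0)$, $J(x,0)$, and put $T=v^2+w^2$. By (H1), (H2) and Cauchy's estimates, there is $\rho=\Lambda^{-C}$ such that $|T|$ and $|T+v'^2|$ are at least $\Lambda^{-C}\m(x)^2$ in $D(x,\rho)$.

For $\rho/2\le s\le\rho$, we measure perturbations $X$ of the wall by their supremum on $|\im\theta|<s$. We measure residuals by $\sup_x\sup_{D(x,s)}|E|/\m(x)$. Both norms are denoted by $\|\cdot\|_s$. Put $\delta=\rho/(4K)$, and let $E(X)$ be the residual of $(0,\mu_0,K)+X$.

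\emph{The linearization.} Differentiate \eqref{eq:res} at $X=0$ in the direction $(\dot\eta,\dot\mu,\dot k)$. Use $\phi_{yy}=4Jv-\phi_{xx}$ and $v_{yy}=-v_{xx}$. By (H3), we may substitute $\phi=q+\mu_0v$ and $\phi_y=-\mu_0w-2\mu_0Kv$ in the coefficients, with an error of at most $K^{C-P}\m$. In the variables
$$
\xi=-2\mu_0\dot\eta,\qquad \nu=\dot\mu+2\mu_0K\dot\eta,\qquad \chi=4J\dot\eta+2K\dot\mu+2\mu_0\dot k,
$$
the resulting operator is
$$
\mathcal L(\xi,\nu,\chi)=\big(w\xi-v\nu,\ (v'\xi)'+w\nu+v\chi\big).
$$
The equation $\mathcal L(\xi,\nu,\chi)=(e_1,e_2)$ has the solution
\begin{gather*}
\xi=\frac{we_1}T+v\tau,\qquad \nu=-\frac{ve_1}T+w\tau,\qquad \chi=v\tau-(v'\tau)',\\
\text{where}\quad\tau=\frac{e_2-(v'we_1/T)'+vwe_1/T}{T+v'^2}.
\end{gather*}
The kernel of $\mathcal L$ contains
$$
\xi=\frac{v^2}T,\qquad \nu=\frac{vw}T,\qquad \chi=-\Big(\frac{vv'}T\Big)'-\frac{v'^2+w^2}T .
$$
We have $2\mu_0\dot k=\chi-2K\nu+2(K^4J-K^2)\xi$. For the kernel element, the mean of this function is at least $K^4\Lambda^{-C}-K^2\Lambda^{C}\ge1$, by (H2) at $\pi$. Subtracting a multiple of the kernel element, we obtain a right inverse $\mathcal T$ of $\mathcal L$ whose $\dot k$-component has mean zero. It preserves reality on the real axis, and
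$$
\|\mathcal Te\|_{s-\delta}\le K^C\|e\|_s .
$$

\emph{The iteration.} If $\|X\|_s$ and $\|X+Y\|_s$ are at most $K^{-P/2}$, then (H1) and Cauchy's estimates give
$$
\|E(X+Y)-E(X)-\mathcal LY\|_{s-\delta}\le K^{C-P/2}\|Y\|_s .
$$
Put $X_0=0$ and $X_{j+1}=X_j-\mathcal TE(X_j)$. For $P$ large, induction shows that on the strip of half-width $\rho-2j\delta$ we have
$$
\|E(X_j)\|\le2^{1-j}K^{-P},\qquad \|X_j\|\le K^{C-P}\le K^{-P/2}\qquad(j\le K).
$$
The wall $(0,\mu_0,K)+X_K$ has the required properties.
\end{proof}

\subsection{A flow with a stagnant zone}
Fix a large integer $n$ and put $a=n^{-1/2}$. From now on, $O(\cdot)$ and $\asymp$ involve absolute constants, while $C$ and $c$ may depend on $n$. The main parameter is a large even integer $N$, and
\begin{equation}\label{eq:param}
R=N^{1/6},\qquad K=\lfloor e^{R/(3P)}\rfloor,\qquad \mu_0=K^{-4}.
\end{equation}
Thus $K$ exceeds every fixed power of $N$, and $e^{-R/3}\le K^{-P}$.

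\begin{lemma}\label{lem:stag}
There are fixed negative powers $r$ and $\rho<r$ of $N$, a chart $Z$ and a periodic flow $\phi^s$ in $y>-10r$, and a positive periodic function $\m_s\le C$, with the following properties for real $|x|\le\pi$.
\begin{enumerate}
\item[(a)] $Z-e^{-i\theta}$ and its derivative are $O(a)$.
\item[(b)] $|\phi^s|+|v^s|\le N^C\m_s(x)$ in $\BB(x,\rho)$. The residuals of $(0,\mu_0,K)$ at level $0$ are at most $2^{-N}N^C\m_s(x)$ in $D(x,\rho)$.
\item[(c)] On $y=0$ we have $|v^s|+|v^s_y|\ge N^{-C}\m_s$ for $|x|\ge r$, and $|v^s|\ge N^{-C}\m_s$ at $x=\pi$. Moreover $v^s_y\ge0$ for $|x|\le r$, and $v^s_y\ge N^{-C}\m_s$ for $r\le|x|\le3r$.
\item[(d)] $\m_s(x)\le e^{-cN}\m_s(2r)$ for $|x|\le r$, and $\m_s(x)\ge e^{cN}\m_s(2r)$ for $|x|\ge3r$.
\item[(e)] $|F|+|G'|$ is at most $N^C$ for $|y|<\rho$, and at most $C$ for $\frac1{10}\le y\le2$. Every locally uniform limit of $f$ in $y>\frac1{10}$, as $N\to\infty$, is nonconstant.
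\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe $F$ and solve for the chart.

\emph{Step 1: the function $F$.} Define $t\in(\frac12,1)$ by $n(1-t)^{-a}=N$, and put
$$
\N=n(1-t\zeta)^{-a},\qquad \frac{F'}F=\frac{-i\N}{1-\zeta},\qquad \zeta^nF\to1\ \text{ as }\zeta\to0 .
$$
The function $\N$ takes the integer values $n$ at $\zeta=0$ and $N$ at $\zeta=1$. So $F$ is single-valued for $\zeta\notin\{0\}\cup[1/t,\infty)$. It has real Laurent coefficients, and its only zero is at $\zeta=1$, of order $N$. The derivative $F'$ has no other zero.

Put $\ell(x)=|1-te^{ix}|$ and $\lambda=a\ell^{1+a}$. Then $\ell$ is $1$-Lipschitz, $\lambda$ is $O(a)$-Lipschitz, and $\rho_0:=\frac12\min\lambda\ge N^{-C}$. For $|y|\le\lambda(x)$ we have $1-t\zeta^{\pm1}=(1-te^{\pm ix})(1+O(a))$. Hence $\N$ and $\N^*$ have modulus $\asymp n\ell^{-a}$ and argument $O(a)$ there, and
$$
|1-\zeta|=O(\ell),\qquad \frac{\N-\N^*}{1-\zeta}=O(na\,\ell^{-1-a})=O(1/\lambda).
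$$
The quotient $Q=F^*/F$ has modulus one on the real axis, and
$$
\partial_y\log|Q|=-\re\N^*-\re\frac{\N-\N^*}{1-\zeta}\le O(1/\lambda).
$$
Therefore, for $0\le y\le\lambda(x)$,
\begin{equation}\label{eq:m}
Q=O(1),\qquad m:=\frac{F^*}{F'}=\frac{i(1-\zeta)Q}{\N}=O(a\lambda).
\end{equation}

\emph{Step 2: a contraction.} For a periodic function holomorphic in a strip $0<y<s$, let $\Pi$ retain the negative powers of $\zeta$ in its Laurent series. Put
$$
\mathcal Hu=-\big((\Pi(mu))^*\big)'.
$$
Let $\mathcal C$ be one period of the curve $y=\lambda(x)$. Below this curve,
$$
\Pi(mu)(\theta)=\frac1{2\pi}\int_{\mathcal C}(mu)(\theta')\,\frac{e^{i(\theta'-\theta)}}{1-e^{i(\theta'-\theta)}}\,d\theta' .
$$
By \eqref{eq:m}, for $y\ge-\lambda(x)/2$ we get
$$
|\mathcal Hu(\theta)|\le O(a)\sup_{\mathcal C}|u|\int_{|x'-x|\le\pi}\frac{\lambda(x')\,dx'}{(|x-x'|+\lambda(x'))^2}.
$$
Where $|x-x'|\le\ell(x)/2$ we have $\lambda(x')\asymp\lambda(x)$, so this part of the integral is $O(1)$. Elsewhere $\ell(x')\le3|x-x'|$, so the remaining part is $O(a)\int_0^\pi s^{a-1}ds=O(1)$. Thus
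\begin{equation}\label{eq:H}
|\mathcal Hu|\le O(a)\sup_{\mathcal C}|u|\qquad\text{in }y\ge-\lambda(x)/2 .
\end{equation}

Let $b$ be periodic, bounded and holomorphic in $y>-s$, where $0<s\le\rho_0$, and let it vanish at $\zeta=0$. For $n$ large, \eqref{eq:H} gives a unique $Z[b]=\zeta^{-1}+X$, with $X'$ bounded and $X=0$ at $\zeta=0$, such that
\begin{equation}\label{eq:Z}
X'=\mathcal H(Z[b]')+b .
\end{equation}
The map $b\mapsto Z[b]'$ is $2$-Lipschitz for the supremum norm on $y>-s$. The chart $Z_0=Z[0]$ satisfies (a) in the whole region $y\ge-\lambda(x)/2$.

\emph{Step 3: the chart and the flow.} For a chart $Z$ and $f=F'/Z'$, put
$$
\mathcal R(Z)=\mu_0\,\frac{(f^*)'+iK(f+f^*)}{F'},\qquad
Z_{j+1}=Z\big[\big((\Pi\mathcal R(Z_j))^*\big)'\big].
$$
For $\rho_0/2\le y\le\rho_0$, the functions $(F')^*/F'=\zeta Q\N^*/\N$ and $(F''/F')^*$ are at most $N^C$. So $\mathcal R(Z)$ is there a combination of $1/Z'$, $1/Z'^*$ and $(1/Z'^*)'$ with coefficients at most $N^CK^{-3}$.

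We give up the width $\rho_0/(4N+4)$ at each step. Cauchy's estimates show that the first difference $Z_1'-Z_0'$ is at most $N^CK^{-3}$, and that each later difference gains at least this factor. Hence $\tilde Z=Z_N$ and $Z=Z_{N+1}$ satisfy
\begin{equation}\label{eq:ZZ}
|Z'-\tilde Z'|\le2^{-N},\qquad |Z'-Z_0'|\le K^{-2}\qquad\text{in }y>-\tfrac34\rho_0 .
\end{equation}
This gives (a). All the $Z_j$, and hence $f$, have real coefficients in $\zeta$.

Put $S=Z^*+mZ'-\mathcal R(\tilde Z)$. Equation \eqref{eq:Z} says that $\Pi S=0$. So $S$ extends holomorphically to $y>0$, and it is $O(1)$ for $y\ge\rho_0/2$ by the maximum principle. Define $G'=-SF'$. With $\tilde f=F'/\tilde Z'$, this reads
\begin{equation}\label{eq:G}
G'=-Z^*F'-F^*Z'+\mu_0\big((\tilde f^*)'+iK(\tilde f+\tilde f^*)\big),
\end{equation}
so $G'$ is holomorphic across the real axis as well.

Let $\phi^s=\re(\bar ZF+G)$ and $\tilde v=\re\tilde f$. By \eqref{eq:flow} and \eqref{eq:G}, the constant in $G$ can be chosen so that
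\begin{equation}\label{eq:bc}
\phi^s=\mu_0\tilde v,\qquad \phi^s_y=-\mu_0\tilde v_y-2\mu_0K\tilde v\qquad\text{on }y=0 .
\end{equation}
In particular, $\phi^s$ is periodic.

\emph{Step 4: the weight.} The functions $F'/F-N/\theta$ and $f'/f-(N-1)/\theta$ are at most $N^C$ for $|\theta|\le\rho_0/2$. We can therefore choose $r=N^{-C}\le\rho_0/20$ such that
\begin{equation}\label{eq:loc}
F=c_1\theta^N\big(1+O(\tfrac1N)\big),\qquad f'=c_2\theta^{N-2}\big(1+O(\tfrac1N)\big)\qquad(|\theta|\le10r),
\end{equation}
with nonzero numbers $c_1,c_2$ that depend on $N$. For $0<x<\pi$ we have $\im\N>0$, so
\begin{equation}\label{eq:mono}
\partial_x\log|F|=\tfrac12\big(\re\N\cot\tfrac x2+\im\N\big)\ge\tfrac14n\ell^{-a}\cot\tfrac x2 .
\end{equation}

Put $\m_s(x)=|F(\max(|x|,r))|$. Then $\m_s\le|F(\pi)|\le C$, and (d) follows from \eqref{eq:loc} and \eqref{eq:mono}. For a small enough power $\rho$ of $N$ we have $|F|\le2\m_s(x)$ in $D(x,4\rho)$. Cauchy's estimates and \eqref{eq:ZZ}--\eqref{eq:bc} now give (b) and the first bound in (e). The rest of (e) holds because $S$, $\zeta^nF$ and $\zeta^{n-1}f$ are bounded in $y\ge\frac1{10}$ uniformly in $N$, and $\zeta^{n-1}f=n$ at $\zeta=0$.

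\emph{Step 5: nondegeneracy.} Since $f$ has real coefficients and $N$ is even, $c_2$ is purely imaginary. Also $v^s_y=-\im f'$. After changing the sign of $(F,G)$ if necessary, \eqref{eq:loc} gives the second sentence of (c).

For the first sentence we may assume $0<x\le\pi$, by symmetry. We have
$$
|f|=\frac{|F|\,|\N|}{|1-\zeta|\,|Z'|}.
$$
The logarithmic derivatives of $|\N|$ and $|1-\zeta|$ are $O(\cot\frac x2)$. The function $\log(i\zeta Z_0')$ is $O(a)$ in $D(x,\lambda(x)/4)$. So $\log|Z_0'|$ has first derivative $O(\ell^{-1-a})$, and second derivative $O(1/a)$ for $x\ge\pi/2$. By \eqref{eq:ZZ}, the same holds for $\log|Z'|$. This function is even about $\pi$, so its derivative is $O(a^{-1}\ell^{-a}\cot\frac x2)$ on $(0,\pi)$. Since $n=a^{-2}$, the term \eqref{eq:mono} dominates, and
$$
\re(f'/f)=\partial_x\log|f|\ge\cot\tfrac x2 .
$$
For $x\ge r$ we also have $|f'/f|\le N^C$, $|f|\ge c\,\m_s$ and
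$$
-v^s_y=\re(f'/f)\,\im f+\im(f'/f)\,v^s .
$$
As $f(\pi)$ is real, $|v^s|\ge|f|/2$ on an interval $|x-\pi|\le N^{-C}$. Outside this interval the last two displays give $|f|\le N^{C}(|v^s|+|v^s_y|)$. This proves (c).
\end{proof}

\subsection{A flow through a thin channel}
We keep the chart $Z$ and the number $r$. For a constant $C_*$ to be chosen, put
$$
h_0=N^{-C_*},\qquad h(\theta)=h_0\exp\Big(-\frac{4R}{r^2}\sin^2\frac\theta2\Big),\qquad
\m_c=\frac1{h\,(h+\sqrt{\mu_0})^2}.
$$
On the real axis $\m_c\ge1$. The function $h$ is the width of the channel, and $\m_c$ is the size of the pressure gradient that drives a unit flux through it.

\begin{lemma}\label{lem:chan}
Let $\rho$ be a small enough power of $N$. If $C_*$ is large, and $N$ is large depending on $C_*$, there is a periodic flow $\phi^c$ in the chart $Z$ with the following properties.
\begin{enumerate}
\item[(a)] For $|x|\le3r$, we have $|\phi^c|+|v^c|\le C\m_c(x)$ in $\BB(x,\rho)$ and $v^c_y(x,0)\ge c\,\m_c(x)$.
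\item[(b)] For $|x|\le3r$, the residuals of $(0,\mu_0,K)$ at level $0$ and of $(h,\mu_0,K)$ at level $-1$ are at most $e^{-R}$ in $D(x,\rho/2)$.
\item[(c)] Its functions $F,G$ are trigonometric polynomials, bounded by $\exp(N^{2/3})$ for $|y|\le3$.
\end{enumerate}
The numbers $\rho$, $C$ and $c$ do not depend on $C_*$.
\end{lemma}

\begin{proof}
Let $\mathcal D_s$ be the complex $s$-neighbourhood of $[-4r,4r]$, with supremum norm $\|\cdot\|_s$. Put $s_0=r/(1000R)$ and $\delta=s_0/(2N+2)$. In $\mathcal D_{s_0}$ we have $|h'/h|\le1/(100s_0)$ and $|\arg h|\le1/100$. Put
$$
H=h+\sqrt{\mu_0},\qquad \tau=h/H,\qquad \kappa=2\mu_0K .
$$
Then $|H|\asymp|h|+\sqrt{\mu_0}=O(h_0)$ and $\kappa/H=O(1/K)$.

\emph{The Cauchy problem.} Given $U=(U_0,U_1)$, holomorphic in $\mathcal D_s$ and real on the real axis, we prescribe on $y=0$
\begin{gather*}
v=V_0:=\m_cHU_0,\qquad v_y=V_1:=\m_cU_1,\\
\phi=\mu_0V_0,\qquad \phi_y=-\mu_0V_1-\kappa V_0 .
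\end{gather*}
A flow with these data is obtained by taking $f=V_0-i\int_0^\theta V_1$ and $F=\int_0^\theta fZ'$, and reading $G'$ off \eqref{eq:flow}. The residuals of $(0,\mu_0,K)$ at level $0$ then vanish. D'Alembert's formula for $\Delta v=0$ and $\Delta\phi=4Jv$ gives
\begin{equation}\label{eq:dal}
|\phi|+|v|\le C|\m_c(x)|\,\|U\|_s\quad\text{in }\BB(x,\delta),\qquad x\in\mathcal D_{s-\delta}.
\end{equation}

\emph{The second wall.} Put $u=\phi-\mu_0v$ and $e=\phi_y+\mu_0v_y+\kappa v$. On $y=0$ we have $u=e=0$, and \eqref{eq:flow} gives
\begin{gather*}
u_y=-2\mu_0V_1-\kappa V_0,\qquad u_{yy}=4JV_0,\qquad u_{yyy}=4JV_1+4J_yV_0-u_{yxx},\\
e_y=4JV_0-2\mu_0V_0''+\kappa V_1,\qquad e_{yy}=4JV_1+4J_yV_0 .
\end{gather*}
For the wall $(h,\mu_0,K)$ we have $E_1=u-q$ and $E_2=e-h'(u_x+2\mu_0v_x)$ at $y=h$. Define the linear operator $\mathcal MU=(u,HE_2)|_{y=h}$.

Expand $u$ to third order and $e$ to second order in $y$, and bound the remainders by \eqref{eq:dal}. The same expansion shows that $|u_x+2\mu_0v_x|\le N^C|H^2\m_c|\,\|U\|_s$ at $y=h$. Using $hH^2\m_c=1$, we obtain
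\begin{gather*}
\|\mathcal MU-\mathcal M_0U\|_{s-\delta}\le N^C\big(h_0+K^{-1}\big)\|U\|_s,\\
\mathcal M_0=\begin{pmatrix}2J\tau&\frac23J\tau^2-2(1-\tau)^2\\ 4J&2J\tau\end{pmatrix},
\end{gather*}
where $J=J(x,0)=1+O(a)$ and $C$ does not depend on $C_*$. For $C_*$ large, the right-hand side is at most $\|U\|_s/N$.

The determinant of $\mathcal M_0$ is $4J\Theta$, where $\Theta=\frac13J\tau^2+2(1-\tau)^2$. Both $\tau$ and $1-\tau$ have small argument, so $|\Theta|\asymp1$. The solution of $\mathcal M_0U=(-1,0)$ has $U_1=1/\Theta$. We sum $N$ terms of the Neumann series, giving up the width $\delta$ at each term. This yields a bounded $U$ in $\mathcal D_{s_0/2}$ with
$$
U_1=1/\Theta+O(1/N),\qquad |\mathcal MU-(-1,0)|\le2^{-N}.
$$
The corresponding local flow satisfies (a), and its residuals in (b) are $O(K^22^{-N})$.

\emph{Periodic extension.} The local functions $F,G$ are at most $e^{CR}$ in $\mathcal D_{s_0/4}$. In the variable $\sin\theta/\sin4r$, they are holomorphic in the Bernstein ellipse with foci $\pm1$ and parameter $1+c/R$. We truncate their Chebyshev series at degree $\lfloor R^3\rfloor=\lfloor N^{1/2}\rfloor$. The error is at most $e^{CR-cR^2}$ within distance $cs_0$ of $[-3r,3r]$, so (a) and (b) hold for the truncated flow. For $|y|\le3$, the truncations are at most $e^{CR}(C/r)^{\sqrt N}$, which gives (c).
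\end{proof}

\subsection{The unstable pairs}
The main result now follows by adding the two flows.

\begin{theorem}\label{thm:main}
Let $\alpha=0$ and $L>0$. There are constants $M$ and $C$ such that the following holds for every large even $N$. There exist obstacles $\omega_1,\omega_2\in\U_L$ with real-analytic boundaries and a real-analytic traction $g$ such that $(\omega_1,g)$ and $(\omega_2,g)$ are admissible and
$$
d(\omega_1,\omega_2)\ge N^{-C},\qquad
\|\psi_1-\psi_2\|_{H^1(\Omega\setminus\overline{B_{3/2}})}\le\exp\big(-\exp N^{1/7}\big).
$$
As $N$ varies, $g$ stays in a compact subset of $C^\infty(\partial\Omega)\setminus\{0\}$.
\end{theorem}

\begin{proof}
Fix $n$ so large that the quantities $O(a)$ below are small compared with $\min(1,L)$. Take one $\rho$ that serves in both Lemmas \ref{lem:stag} and \ref{lem:chan}. Put $q_*=\m_s(2r)$ and
$$
\phi=\phi^s+q_*\phi^c,\qquad \m=\m_s+q_*\m_c\mathbf 1_{\{|x|\le3r\}},\qquad q_1=0,\quad q_2=-q_* .
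$$
From now on $F,G,f,v$ refer to $\phi$.

\emph{Step 1: two approximate walls.} By Lemmas \ref{lem:stag}(d) and \ref{lem:chan}(c), the contributions of $q_*\phi^c$ and of $q_2$ are at most $e^{-cN}\m(x)$ when $3r\le|x|\le\pi$. On $|x|\le3r$, the functions $v^s_y$ and $v^c_y$ have the same sign. Hence (H1) and (H2) hold for both levels with $\Lambda=N^C$, where $C$ does not depend on $C_*$. Since $q_*\le Ce^{-cN}$, Lemma \ref{lem:stag}(e) also holds for $\phi$.

We claim that the residuals of $(0,\mu_0,K)$ at level $q_1$, and those of $(h,\mu_0,K)$ at level $q_2$, are at most $e^{-R/3}\m(x)\le K^{-P}\m(x)$ in $D(x,\rho/4)$. Part (b) of the two lemmas and the preceding paragraph cover all contributions except that of $\phi^s$ on the second wall. This one differs from its value on the first wall by at most
$$
N^C\m_s(x)\sup_{D(x,\rho/2)}|h| .
$$
For $|x|\ge r$ the supremum is at most $e^{-R/2}$. For $|x|\le r$ we have $\m_s\le e^{-cN}\m$. The claim follows.

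\emph{Step 2: correction of the walls.} Put $\Psi_1(\theta)=\theta$ and $\Psi_2(\theta)=\theta+ih(\theta)$. In \eqref{eq:res}, the operator $\partial_y-\eta'\partial_x$ is the derivative in the direction $i\gamma'$. So the residuals of $(h,\mu_0,K)$ for $\phi$ are those of $(0,\mu_0,K)$ for the flow $\phi\circ\Psi_2$ in the chart $Z\circ\Psi_2$.

Near the real axis, $\Psi_2$ is within $N^Ch_0$ of the identity in $C^1$. We now fix $C_*$ so large that (H1) and (H2) also hold for $\phi\circ\Psi_2$, with a larger power $\Lambda$ of $N$. Lemma \ref{lem:wall} gives, for $j=1,2$, a wall $(\eta_j,\mu_j,k_j)$ for $\phi\circ\Psi_j$. It is holomorphic in $|y|<\rho_1:=\Lambda^{-P}$, and its residuals at level $q_j$ are at most $K^C2^{-K}$.

\emph{Step 3: the obstacles.} Apply Lemma \ref{lem:corr} to $\phi\circ\Psi_j$ and this wall. We obtain functions $A_j,\hat Z_j,\hat F_j,\hat G_j'$. For $0\le y\le\rho_1/2$,
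\begin{equation}\label{eq:A}
|A_j|=O(K^{-2}e^{-Ky}),\qquad |A_j'|=O(K^{-1}e^{-Ky}).
\end{equation}
Thus $i\log\hat Z_j-\theta$ is periodic and $O(a)$ in $C^1$ on this strip. It follows that $\hat Z_j$ is injective there modulo $2\pi$, and that $\hat Z_j(\mathbb R)$ bounds a real-analytic obstacle $\omega_j\in\U_L$.

The curve $\partial\omega_j$ lies within $O(1/K)$ of $Z(\Psi_j(\mathbb R))$, and $h(0)=h_0$. Hence
$$
d(\omega_1,\omega_2)\ge h_0/2\ge N^{-C}.
$$

\emph{Step 4: the flows.} The chart $Z$ is likewise injective modulo $2\pi$ on $-10r<y<2$, and its image contains $\overline\Omega\setminus\omega_j$. Let $(\psi,p)$ be the Stokes flow defined by $\phi$, and put $g=\sigma(\psi,p)\mathbf n$ on $\partial\Omega$.

The functions $\hat Z_j,\hat F_j,\hat G_j'$ define a second single-valued Stokes flow $(\hat\psi_j,\hat p_j)$ in the collar $\hat Z_j(\{0\le y\le\rho_1/2\})$. By Lemma \ref{lem:corr} and Cauchy's estimates,
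$$
\|\hat\psi_j\|_{C^1(\partial\omega_j)}\le K^C2^{-K}.
$$
By \eqref{eq:A}, the flows $(\hat\psi_j,\hat p_j)$ and $(\psi,p)$ differ in $C^2$ by at most $K^Ce^{-K\rho_1/8}$ on the part $\rho_1/4\le y\le\rho_1/3$ of the collar.

We join the two flows in this part with a smooth cut-off in $y$. The resulting pair has traction $g$ on $\partial\Omega$, and equals $(\psi,p)$ outside $B_{3/2}$. Since $\rho_1\ge N^{-C}$, it satisfies the other equations of \eqref{eq:SB} with errors at most $e^{-\sqrt K}$, in the norms of Lemma \ref{lem:std}(a). Let $\psi_j$ be the solution for $(\omega_j,g)$. That lemma gives
\begin{equation}\label{eq:close}
\|\psi_j-\psi\|_{H^1(\Omega\setminus\overline{B_{3/2}})}\le Ce^{-\sqrt K},\qquad j=1,2 .
\end{equation}
By \eqref{eq:param}, this implies the stated bound on $\psi_1-\psi_2$.

\emph{Step 5: admissibility.} By parts (a) and (e) of Lemma \ref{lem:stag}, all derivatives of $(\psi,p)$ are bounded on $\overline\Omega\setminus B_{3/2}$, uniformly in $N$. So $g$ is bounded in $C^\infty$, and Lemma \ref{lem:std}(a) bounds $\|\psi_j\|_{H^1(\Omega)}$.

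Suppose that $\|\psi\|_{L^2(\Ob)}\to0$ along a subsequence. Then the vorticity $4\re f$ tends to zero on an open set. By Montel's theorem $f$ has a constant limit, which contradicts (e). Together with \eqref{eq:close}, this gives \eqref{eq:adm} with $M$ independent of $N$. By Lemma \ref{lem:std}(a), it also keeps $g$ away from zero.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences for reconstruction}\label{sec:cons}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The two preceding sections determine the type of the modulus of stability, for partial and for full observation.

\begin{theorem}\label{thm:rates}
Let $\alpha=0$ and $L>0$, and let $M$ be large enough. There are $C,c>0$ such that, for all small $\eps$,
\begin{gather*}
(\log|\log\eps|)^{-C}\le \mathfrak S(\eps,\Ob)\le(\log|\log\eps|)^{-c},\\
|\log\eps|^{-C}\le \mathfrak S(\eps,\Omega)\le|\log\eps|^{-c}.
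\end{gather*}
The upper bounds hold for every $\alpha\ge0$ and every $M$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. For the first lower bound, apply Theorem \ref{thm:main} with the least even $N\ge(\log|\log\eps|)^7$.

By Theorem \ref{thm:upper}(i), the pairs of Theorem \ref{thm:main} also satisfy
$$
\|\psi_1-\psi_2\|_{L^2(\Omega)}\le C\exp(-cN^{1/7}).
$$
The least even $N\ge|\log\eps|^8$ gives the second lower bound.
\end{proof}

\begin{remark}
If $\|\psi_1-\psi_2\|_{L^2(V)}\le\eps$, one measurement with error $\eps$ is compatible with both obstacles. Every reconstruction method, iterative or not, therefore has worst-case error at least $\mathfrak S(\eps,V)/2$, even when $g$ is known exactly. An a priori bound on the perimeter, of the kind that the regularization in \cite{HMH} provides, does not help, since the perimeter is bounded on $\U_L$.
\end{remark}

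\begin{remark}
The two flows of Theorem \ref{thm:main} have the same traction on $\partial\Omega$, and their velocities there are doubly exponentially close in $H^{1/2}(\partial\Omega)$. The double-logarithmic lower bound thus also holds when one pair of Cauchy data is measured on the whole outer boundary.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

One local velocity measurement identifies a star-shaped Lipschitz obstacle in a planar Stokes--Brinkman flow, with a double-logarithmic modulus. For Stokes flow both logarithms are necessary, and observing the whole domain removes only one of them.

The lower bounds have three limitations. They are proved only for $\alpha=0$, because Lemmas \ref{lem:corr} and \ref{lem:stag} use the exact representation of biharmonic functions. The traction varies with $N$ in a compact set of smooth nonzero data. This matches the uniformity of the known estimates, but we have not shown instability for one fixed traction. Finally, the exponents in the upper and lower bounds do not agree.

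Our obstacles are analytic and as close to the unit disc in $C^1$ as we wish, but we have no uniform $C^{1,\beta}$ bound for them. The result therefore does not exclude a single-logarithmic estimate in smoother classes. The optimal modulus for Lipschitz obstacles that are not star-shaped, and in three dimensions, is not determined here.

\end{document}
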